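# Copy from One Domain, Correct with Another: Minimax Domain Adaptation for Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional randomization test (CRT) needs synthetic draws of $X$ given $Z$. Yang et al. (2026) train a generator on a target domain and several shifted source domains. They prove validity on $n$ test points when the shifts are of order $n^{-\gamma}$ with $\gamma>1$. We determine, up to logarithmic factors, the smallest total variation error that any generator can attain from such data, for Hölder conditional densities on a compact domain and arbitrary source sizes and shifts. The rate is a minimum over *pairs* of domains. An optimal generator copies responses from one domain and corrects them with another, whose shift may be polynomially larger than the final error per draw. A variant that is not told the shifts never falls below the target-only rate, and is minimax optimal when the target is the best domain to copy from and larger sources have larger shifts. As a consequence, we find the exact shift exponent at which the CRT can be valid for every statistic. It never exceeds $1/2$, and it is strictly smaller in a regime where neither domain suffices alone.

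## 1 Introduction

Conditional independence (CI) tests are the basic step in variable selection and causal discovery. For random variables $X,Y,Z$, the problem is to decide between
$$H_0:X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1:X\not\perp\!\!\!\perp Y\mid Z .$$
The CRT of Candès et al. (2018) is valid with any test statistic, provided that one can sample from the law of $X$ given $Z$. In practice the sampler is learned, and its error enters the Type I error (Berrett et al., 2020).

Yang et al. (2026) address this difficulty by domain adaptation. They fit a diffusion model to a weighted pool of target and source data. Suppose that the conditional densities have smoothness $\beta$ in $d=d_x+d_z$ variables. Their test on $n$ points is then asymptotically valid if the effective training size is polynomially larger than $n^{2+d/\beta}$ and each source is within $n^{-\gamma}$ of the target for some $\gamma>1$. These conditions are sufficient only. They leave open how different a source can be and still help, and how it should be used.

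Pooling suggests an answer. A source that carries a constant share of the weight passes its shift on to the generator, and $n$ test points can detect a shift of order $n^{-1/2}$. One would therefore expect sources with $\gamma<1/2$ to be useless.

We show that this is false. Let domain $k$ have $n_k$ training observations and shift $\varepsilon_k$, where $k=0$ is the target and $\varepsilon_0=0$. Put $h_j=n_j^{-1/d_z}$ and
$$
\delta_{jk}=\varepsilon_j+h_j^{\beta}+\mathbf 1\{\beta>2\}\;h_j^2\left[\varepsilon_k^{1/\beta}+\left(\frac{h_j^2}{n_k}\right)^{\frac1{d+2}}\right]^{\beta-2},
\qquad \delta^*=\min_{0\le j,k\le K}\delta_{jk}. \tag{1}
$$
The minimax total variation (TV) error of $n$ generated points is $\min\{1,\sqrt n\,\delta^*\}$, up to logarithms. The two indices correspond to two jobs. Domain $j$ donates responses, and its shift is paid in full. Domain $k$ corrects for the distance between the donors' covariates and the test covariate, and its shift is discounted.

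The paper makes three contributions.

1. We prove matching upper and lower bounds for domain-adapted conditional generation. They cover every smoothness and dimension, any fixed number of sources, and unknown covariate densities with no smoothness.
2. We construct a generator that needs no knowledge of the shifts and suffers no negative transfer in rate. It assigns each domain a band of resolutions.
3. We locate the boundary between a CRT that matches its oracle for every statistic and a CRT whose worst-case Type I error tends to one. We also show that generators with bounded output density cannot gain from combining two domains in this way.

## 2 Preliminary

### 2.1 Conditional randomization tests (CRT)

Let $\mathcal X=[0,1]^{d_x}$ and let $\mathcal Z=(\mathbb R/\mathbb Z)^{d_z}$ be the torus, with $d_x,d_z\ge1$. For $k=0,\dots,K$, the training set $D_k$ consists of $n_k$ independent pairs with density $f_k(z)p_k(x|z)$. The test sample $(\mathbf X,\mathbf Y,\mathbf Z)$ consists of $n$ independent triples whose $(X,Z)$ density is $f_0p_0$. All these samples are independent. The law of $Y$ given $(X,Z)$ is unrestricted.

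Fix a statistic $\mathbb T$ in advance. Given copies $\mathbf X^{(1)},\dots,\mathbf X^{(B)}\in\mathcal X^n$, the CRT reports
$$
\widehat p=\frac{1+\sum_{b=1}^B\mathbf 1\{\mathbb T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge\mathbb T(\mathbf X,\mathbf Y,\mathbf Z)\}}{B+1}.
$$
The *oracle* draws all entries of all copies independently from $p_0(\cdot|z)$ at the test covariates. Its $p$-value $p^{\rm or}$ satisfies $\mathbb P(p^{\rm or}\le\alpha)\le\alpha$ under $H_0$.

### 2.2 Conditional generators

A *generator* $\mathcal G$ is any Markov kernel from $(D_0,\dots,D_K,\mathbf Z)$ to the $B$ copies. Every trained conditional diffusion model is an example. Its error $\operatorname{Err}(\mathcal G)$ is the TV distance between the laws of $(\mathbf Z,\mathbf X^{(1)},\dots,\mathbf X^{(B)})$ under $\mathcal G$ and under the oracle. The training data are integrated out, as they are in the Type I error.

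### 2.3 Domain adaptation through copying and correcting

A *request* is one of the $Bn$ entries to be generated, and $z_i$ denotes the covariate of request $i$. The copy-and-correct (CC) generator is specified by a chain of distinct domains $j=k_0,k_1,\dots,k_R$ with $n_0\le n_{k_0}\le\dots\le n_{k_R}$.

**Copy.** Request $i$ receives its own donors $(X_{i0},Z_{i0})$ and $(X_{i\sigma},Z_{i\sigma})$, $\sigma\in\{\pm1\}^{d_z}$, from $D_j$. They lie within about $h_j$ of $z_i$ and come with probability weights $w_{i\sigma}$ such that
$$
\tfrac12Z_{i0}+\tfrac12\sum_\sigma w_{i\sigma}Z_{i\sigma}=z_i. \tag{2}
$$
Define
$$
\Delta_i q(x)=q(x|z_i)-\tfrac12q(x|Z_{i0})-\tfrac12\sum_\sigma w_{i\sigma}q(x|Z_{i\sigma}),
\qquad
\mathcal C_0[q](x)=\frac{\Delta_iq(x)}{q(x|Z_{i0})}.
$$

**Correct.** Appendix C defines an approximation $\mathcal C_\lambda[q]$ of $\mathcal C_0[q]$ at resolution $\lambda$, and the finest resolution $\lambda_k$ that domain $k$ supports. It also gives a bounded, nearly unbiased estimate $\widehat{\mathcal C}^{\,k}_{\lambda,i}$ of $\mathcal C_\lambda[p_k](X_{i0})$. For $\beta>2$, set
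$$
\widehat\rho_i=\widehat{\mathcal C}^{\,k_0}_{\lambda_{k_0},i}+\sum_{l=1}^R\left(\widehat{\mathcal C}^{\,k_l}_{\lambda_{k_l},i}-\widehat{\mathcal C}^{\,k_l}_{\lambda_{k_{l-1}},i}\right). \tag{3}
$$
For $\beta\le2$, set $\widehat\rho_i=0$.

**Output.** Return $X_{i0}$ with probability $\frac12+\widehat\rho_i$. Otherwise return $X_{i\sigma}$, with $\sigma$ drawn from the weights $w_{i\sigma}$.

The construction explains (1). By (2), $\Delta_iq$ is about $h_j^2$ times a second derivative of $q$. Resolution $\lambda$ therefore costs $h_j^2\lambda^{\beta-2}$, and shift $\varepsilon_k$ costs $h_j^2\varepsilon_k^{1-2/\beta}$. The estimate $\widehat\rho_i$ may be very noisy, because only its mean affects the output law. It only has to lie in $[-\frac12,\frac12]$. One observation moves it by about $h_j^2/(n_k\lambda^{d+2})$, and this determines $\lambda_k$.

## 3 Theoretical results

Theorem 1 gives the minimax error. Theorem 2 treats unknown shifts, and Theorem 3 treats generators with bounded density. Theorem 4 and Corollary 1 give the consequences for CI testing. The upper bounds are proved in Appendices C.1–C.5 and the lower bounds in Appendices C.6–C.8.

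### 3.1 Domain-adapted conditional generation

Fix $\beta>0$, $L\ge2$ and $m=\lceil\beta\rceil-1$.

**Assumption 1 (Transferability).** For every $k$, we have $1/L\le f_k\le L$ and $\|p_k-p_0\|_{L^2(\mathcal X\times\mathcal Z)}\le\varepsilon_k$.

**Assumption 2 (Smoothness).** For every $k$, we have $p_k\ge1/L$. The partial derivatives of $p_k$ in $(x,z)$ of order $0,\dots,m$ are bounded by $L$. Those of order $m$ are $(\beta-m)$-Hölder with constant $L$.

Let $\mathcal P(\varepsilon)$ be the class of $(K+1)$-tuples of laws satisfying both assumptions, and let $N=\sum_kn_k\ge3$. Constants may depend on $\beta,L,d_x,d_z,K,B$. The notation $\widetilde{\mathcal O}$ hides powers of $\log N$. All results assume
$$
n_0\ge n(\log N)^{C_0} \tag{4}
$$
for a sufficiently large $C_0=C_0(d_x,d_z)$. The lower bounds need only $n_0\ge n$.

**Theorem 1 (Minimax TV error).** *For all $n\ge1$, all sample sizes satisfying (4) and all shifts,*
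$$
c\min\{1,\sqrt n\,\delta^*\}\ \le\ \inf_{\mathcal G}\sup_{\mathcal P(\varepsilon)}\operatorname{Err}(\mathcal G)\ \le\ \widetilde{\mathcal O}\big(\sqrt n\,\delta^*\big).
$$
*The upper bound is attained by CC with a chain of at most two domains. The lower bound holds even if all $f_k$ are uniform and the shifts are bounded in supremum norm.*

**Remark 1.** A domain used alone gives $\delta_{jj}\asymp\varepsilon_j+n_j^{-r}$, where
$$
r=\frac1{d_z}\left[\min\{\beta,2\}+(\beta-2)_+\frac{d_z+2}{d+2}\right]. \tag{5}
$$
Let $\beta>2$, and take one source of sufficiently large polynomial size with
$$n_0^{-r}\ll\varepsilon_1\ll h_0^{\beta(d_z+2)/(d+2)}.$$
This range is polynomially wide. The source's shift exceeds the entire target-only error $\delta_{00}$, and yet $\delta_{01}\ll\delta_{00}$.

The best pair in (1) depends on the shifts. The generator in the next theorem does not. Discard the sources smaller than the target, and order the rest so that $n_0\le n_1\le\dots\le n_K$.

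**Theorem 2 (Unknown shifts).** *Let $\overline\delta_{0k}$ be $\delta_{0k}$ with $\varepsilon_k$ replaced by $\max_{l\le k}\varepsilon_l$. CC with the chain $0,1,\dots,K$ satisfies, simultaneously for every $\varepsilon$,*
$$
\sup_{\mathcal P(\varepsilon)}\operatorname{Err}=\widetilde{\mathcal O}\Big(\sqrt n\,\min_{0\le k\le K}\overline\delta_{0k}\Big).
$$
*In particular, its error is $\widetilde{\mathcal O}(\sqrt n\,\delta_{00})$ however large the shifts are. It attains the minimax rate whenever $\varepsilon_1\le\dots\le\varepsilon_K$ and the minimum in (1) occurs at $j=0$.*

**Remark 2.** The last condition holds automatically if every source has shift larger than $\delta^*$. No shift is estimated. In (3), a source contributes only at resolutions too fine for all smaller domains, and smoothness limits the harm it can do there.

Yang et al. (2026) let their weights vary with diffusion time and find that sources receive more weight at high noise. That device prompted (3). For the present loss, our optimal generator uses the opposite order: the target supplies the coarse part of the correction, and large shifted sources supply the fine part.

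**Theorem 3 (Generators with bounded density).** *Suppose that, given the training data and $\mathbf Z$, every entry generated by $\mathcal G$ has a Lebesgue density bounded by $M$. Then*
$$
\sup_{\mathcal P(\varepsilon)}\operatorname{Err}(\mathcal G)\ge c\min\Big\{1,\ \sqrt n\,\min_k\big[\varepsilon_k+(Mn_k)^{-\beta/d}\big]\Big\}.
$$

This minimum runs over single domains, and each shift is paid in full.

### 3.2 Domain-adapted conditional independence testing

**Theorem 4 (Type I error and power).**

(i) *With the generator of Theorem 1, for every member of $\mathcal P(\varepsilon)$, every law of $Y$ given $(X,Z)$ and every statistic,*
$$
\sup_\alpha\big|\mathbb P(\widehat p\le\alpha)-\mathbb P(p^{\rm or}\le\alpha)\big|=\widetilde{\mathcal O}(\sqrt n\,\delta^*).
$$

(ii) *If $\sqrt n\,\delta^*\to\infty$, then for every sequence of generators there are members of $\mathcal P(\varepsilon)$ and statistics for which $H_0$ holds and $\mathbb P\big(\widehat p=\frac1{B+1}\big)\to1$.*

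Part (ii) concerns validity for all statistics, which is the guarantee sought by Berrett et al. (2020) and Yang et al. (2026). A particular statistic may remain valid below the threshold.

**Corollary 1 (Critical shift).** *Let $K=1$, $n_0=n^{1+o(1)}$, $n_1=n^{a+o(1)}$ with $a>1$, and $\varepsilon_1=n^{-\gamma}$ with $\gamma\ge0$. Put $e^*=\max\{r,\ \min(\gamma,ar),\ e_{01}\}$, where $e_{01}=\beta/d_z$ for $\beta\le2$ and otherwise*
$$
e_{01}=\min\left\{\frac\beta{d_z},\ \ \frac2{d_z}+\frac{(\beta-2)\gamma}\beta,\ \ \frac2{d_z}+\frac{(\beta-2)(a+2/d_z)}{d+2}\right\}.
$$
*Asymptotic validity for all statistics, with oracle power, is attainable if $e^*>1/2$. Validity for all statistics is impossible if $e^*<1/2$.*

Write
$$\beta^*=\frac{d_z}2+\frac{d_x(d_z-4)_+}{2(d_z+2)}.$$
For sufficiently large $a$, the corollary gives three regimes.

| Smoothness | Critical $\gamma$ | Role of the source |
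|---|---|---|
| $\beta<d_z/2$ | $1/2$ | donates responses |
| $d_z/2<\beta<\beta^*$ | $\dfrac{\beta(d_z-4)}{2d_z(\beta-2)}<\dfrac12$ | corrects target responses |
| $\beta>\beta^*$ | none | not needed |

For example, take $d_z=5$, $d_x=28$ and $\beta=4$. Then $r=0.48$, so the target alone cannot give validity. The source alone cannot give it when $\gamma<1/2$. Together they suffice as soon as $\gamma>1/5$ and $a>1.35$, and no value of $a$ suffices when $\gamma<1/5$. The conditions of Yang et al. (2026) at these parameters are $\gamma>1$ and $a>10.25$.

Since $\beta^*<d/2$, Theorem 3 shows that generators with polylogarithmically bounded density need $\gamma\ge1/2$ throughout the middle row.

## 4 Conclusion

A shifted domain can help a generator by donating responses or by correcting them. The two roles tolerate different shifts, and (1) describes everything that can be gained from them in the worst case.

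The results have limits. They assume known $\beta$ and $L$, densities bounded away from zero, and periodic covariates. Theorem 2 does not choose the donor domain from the data, and it need not be optimal when a smaller source has the larger shift. The logarithmic factors are not optimized, and we have not evaluated CC empirically.

## References

- Axelrod, Garg, Han, Sharan and Valiant (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Berrett, Wang, Barber and Samworth (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B*.
- Candès, Fan, Janson and Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*.
- Chakraborty and Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Chang, Jiao, Kang and Shi (2026). Deep bootstrap. arXiv:2602.10587.
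- *Copying up to coincidence: sharp prices of novelty and privacy in generative sampling* (2026). arXiv:2612.11857.
- Fu, Yang, Wang and Chen (2024). Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Gill and Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Gupta, Gray and Olshen (2006). Nonparametric supervised learning by linear interpolation with maximum entropy. *IEEE TPAMI*.
- Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*.
- Li et al. (2023). Nearest-neighbor sampling based conditional independence testing. arXiv:2304.04183.
- Lou, Bresler and Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
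- Sen, Suresh, Shanmugam, Dimakis and Shakkottai (2017). Model-powered conditional independence test. arXiv:1709.06138.
- Xiang, Zhou and Yang (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
- Yang, Zhao, Gao, et al. (2026). Domain-adapted diffusion models for conditional independence testing. arXiv:2609.33490.
- Zhang, Chen and Leng (2026). CRT\*: conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.

## A Related work

### A.1 Generators for CI testing

The closest works are Yang et al. (2026) and Zhang et al. (2026). The latter treats sparse linear models and obtains validity when the coefficient shift is $o(1/n)$. Both papers bound the distance from a fitted conditional law to the truth. Under Hölder smoothness this distance is limited by the estimation rate $n_k^{-\beta/(2\beta+d)}$ (Fu et al., 2024; Chang et al., 2026).

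Integrating out the training data first avoids that limit. This point of view comes from sample amplification (Axelrod et al., 2022). Nearest-neighbor copying for CI testing appears in Sen et al. (2017) and Li et al. (2023). The cost of not copying in unconditional sampling is studied in arXiv:2612.11857. These works consider a single domain.

### A.2 Domain adaptation and borrowed techniques

In parametric estimation with bounded shifts, the oracle rate is obtained by pooling a subset of domains (Chakraborty and Maity, 2026). In regression, two domains can together beat each one alone when they are informative in different covariate regions (Xiang et al., 2026). The gain in Remark 1 has a different cause, since it occurs with identical uniform designs.

Several ingredients of CC are known. Gupta et al. (2006) use nonnegative weights to cancel first-order bias. The saturation of positive operators at order two goes back to Korovkin. Tossing a coin from a bounded unbiased estimate is a Bernoulli-factory device (Łatuszyński et al., 2011), and Lou et al. (2024) implement signed kernels by rejection. The sum (3) has the form used in multilevel Monte Carlo (Giles, 2008). Our lower bound uses the squared-cosine prior familiar from the van Trees inequality (Gill and Levit, 1995).

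## B Interpretation of Assumptions 1 and 2

Yang et al. (2026) measure shift by the squared score difference averaged over diffusion time. By de Bruijn's identity, its integral over all times is twice the conditional Kullback–Leibler divergence. For densities bounded above and below, that divergence is comparable to $\|p_k-p_0\|_2^2$. Their exponent $\gamma$ thus corresponds to $\varepsilon_k=n^{-\gamma}$, apart from logarithms and early stopping.

Their densities live on $\mathbb R^d$ with Gaussian-type tails, so our comparison with their result is a comparison of exponents. We use the torus so that donors can surround each test covariate, as (2) requires. We do not need their smoothness condition on the covariate density ratios.

## C Proof of Theorems

In C.1–C.5, put $\Lambda=\log^2N$. A quantity is *negligible* if it is at most $N^Ce^{-c\Lambda}$, and an event is negligible if its probability is. We may assume that $N$ is large, because $\delta^*\ge N^{-\beta}$. All cubes are dyadic, and small cubes in the torus carry Euclidean coordinates.

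Fix a chain starting at $j$. Choose a dyadic $h$ with $h^{d_z}\asymp\Lambda^4/n_j$. For $k$ in the chain, let $\lambda_k$ be the smallest integer power of $8$ such that
$$
\lambda_k\ge\Lambda^2\max\big\{h,\ (h^2/n_k)^{1/(d+2)}\big\}. \tag{6}
$$
For $C_0$ large, (4) gives
$$
\lambda_j=o(1),\qquad n\Lambda^6\le n_j,\qquad n_j^{2/(d+2)}\ge\Lambda^7. \tag{7}
$$
Donors come from the first half of $D_j$. Corrections use the second halves of the datasets. If a step runs out of data, the generator returns an arbitrary value. We show that this event is negligible.

### C.1 Assigning the donors

By Bernstein's inequality, the following hold outside a negligible event.

- Every cube of side $h$ in $\mathcal Z$ contains at least $c\Lambda^4$ donors.
- Every cube of side $s\ge h$ contains at most $C(ns^{d_z}+\Lambda)$ requests. For $s=h$ this is $O(\Lambda)$.

We condition on request and donor covariates with these properties.

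Suppose that $z_i$ lies in the cube $I$ of side $h$. Take an unused donor $Z_{i0}\in I$ and unused donors $Z_{i\sigma}\in I+2h\sigma$, looking only at covariates. The counts above make this possible.

The point $2z_i-Z_{i0}$ is within $3h/2$ of the center of $I$ in every coordinate. Each closed orthant based at this point therefore contains one $Z_{i\sigma}$. Hence the point lies in their convex hull, which gives (2).

The operator $\Delta_i$ annihilates functions affine in $z$ and involves only points within $3h$ of $z_i$. Consequently,
$$
|\Delta_ip_j|\lesssim h^\beta\quad(\beta\le2),\qquad
|\Delta_ig(x)|\lesssim h^2\sup_{|z-z_i|_\infty\le3h}\|\nabla_z^2g(x|z)\|. \tag{8}
$$

### C.2 Removing the covariate densities

In C.2–C.4 we assume $\beta>2$.

**Lemma 1 (Inversion).** *Let $\widehat M$ be a random symmetric matrix with $\mathbb E\|\widehat M\|^2\le N^C$. Suppose that its mean $M$ has spectrum in a known fixed interval $[a,b]\subset(0,\infty)$, and that $\|\widehat M-M\|\le a/2$ outside a negligible event. From $\lceil\Lambda\rceil$ independent copies one can compute $U$ with $\|U\|\le2/a$ and $\mathbb EU-M^{-1}$ negligible.*

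*Proof.* Replace any copy whose spectrum leaves $[a/2,2b]$ by $a\,\mathrm{Id}$, and call the results $M_l$. By Cauchy–Schwarz, their mean $\overline M$ differs negligibly from $M$. Put
$$U=\frac1{2b}\sum_{t=0}^{\lceil\Lambda\rceil}\ \prod_{l=1}^t\Big(\mathrm{Id}-\frac{M_l}{2b}\Big).$$
Every factor has norm at most $1-a/(4b)$, so $\|U\|\le2/a$. By independence, $\mathbb EU$ is the truncated Neumann series of $\overline M^{-1}$, whose tail is negligible. ∎

**Lemma 2 (Flattening).** *Let $k$ be in the chain and $T_k=n_k/\Lambda^3$. Up to a negligible TV error, half of $D_k$ yields a Poisson process on $\mathcal X\times\mathcal Z\times[0,T_k]$ with intensity $p_kf_k$ and independent marks $|\omega|\le C$. The law of a mark depends only on $z$, and its mean $\overline\omega(z)$ has the following property. For every cube $I\subset\mathcal Z$ of side $h$ and every polynomial $P$ of degree at most $2m$ with $\sup_I|P|\le1$,*
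$$h^{-d_z}\int_I(\overline\omega f_k-1)P\quad\text{is negligible.}$$

*Proof.* Use a Poisson$(n_k/4)$ number of observations, split them at random, and attach uniform times. This gives two independent processes with intensity $p_kf_k$ and time horizon $n_k/8$. Restrict the first to $[0,T_k]$.

Let $\phi$ be the vector of monomials of degree at most $2m$, centered and scaled to $I$. The matrix $M_I=h^{-d_z}\int_I\phi\phi^\top f_k$ has spectrum in a known fixed interval. A time interval of length $\Lambda h^{-d_z}$ of the second process in $\mathcal X\times I$ gives the unbiased estimate $\Lambda^{-1}\sum\phi\phi^\top$. By Bernstein's inequality for Poisson sums, Lemma 1 applies to it.

For each point of the first process with covariate $z\in I$, compute $U$ from fresh time intervals. Set $\omega=v^\top U\phi(z)$, where $v=h^{-d_z}\int_I\phi$. Then
$$h^{-d_z}\int_I\overline\omega f_k\phi^\top=v^\top(\mathbb EU)M_I,$$
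which differs negligibly from $v^\top$. This is the stated property.

Since $T_kh^{d_z}\gtrsim\Lambda$, each $I$ holds $O(T_kh^{d_z})$ points of the first process outside a negligible event. The time used in the second process is then $O(T_k\Lambda^2)=o(n_k)$. So the construction agrees with one in which the second process has an infinite horizon, and there the marks are independent. ∎

### C.3 The correction functional

Let $q$ satisfy Assumption 2. Write $\lambda=\ell^3$ with $\ell$ dyadic and $\Lambda^2h\le\lambda\le\lambda_j$. Fix $x$ and a request $i$.

For $t=0,1,2$, let $Q_t\subset\mathcal X\times\mathcal Z$ be the cube of side $s_t=\ell^{t+1}$ containing $(x,z_i)$. Let $q_t$ be the Lebesgue $L^2(Q_t)$ projection of $q$ on polynomials of degree at most $m$. Coefficients refer to a basis $\Phi_t$ that is orthonormal for the uniform probability on $Q_t$. Put
$$
u=\frac1{q_0(x|Z_{i0})},\qquad a_0=\Delta_iq_0(x),
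$$
and, for $t=1,2$,
$$
a_t=\Delta_i(q_t-q_{t-1})(x),\qquad b_t=(q_t-q_{t-1})(x|Z_{i0}).
$$
Define
$$
\mathcal C_\lambda[q](x)=u(a_0+a_1+a_2)-u^2(a_0b_1+a_0b_2+a_1b_1)+u^3a_0b_1^2 \tag{9}
$$
and $\mathrm{Rem}_\lambda[q]=\mathcal C_\lambda[q]-\mathcal C_0[q]$.

Each term of (9) has exactly one factor $a_t$. By (8), the right side of (9) is therefore Lipschitz in the coefficients of $q_0,q_1,q_2$ with constant $C(h/\lambda)^2$, as long as these coefficients and $u$ stay bounded.

We say that a quantity has *envelope* $\zeta$ if its absolute value is at most a function of $(x,z_i)$, independent of the donors, with $L^2(\mathcal X\times\mathcal Z)$ norm $O(\zeta)$.

**Lemma 3 (Approximation and transfer bias).** *Let $p,q$ satisfy Assumption 2, and let $\eta=\|q-p\|_2$.*

(a) $|\mathrm{Rem}_\lambda[q]|\lesssim h^2\lambda^{\beta-2}$.

(b) *$\mathrm{Rem}_\lambda[q]-\mathrm{Rem}_\lambda[p]$ has envelope $h^\beta+h^2\min\{\lambda,\eta^{1/\beta}\}^{\beta-2}$.*

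*Proof.* (a) The projections reproduce Taylor polynomials. Hence $|q_t-q|\lesssim s_t^\beta$ and $\|\nabla_z^2(q_t-q)\|\lesssim s_t^{\beta-2}$ within distance $3h$ of $Q_t$. With $\xi=\ell^{\beta-2}$, this gives $|a_t|\lesssim h^2\xi^t$, $|b_t|\lesssim\xi^t$, and
$$
\Delta_iq=a_0+a_1+a_2+O(h^2\xi^3),\qquad q(x|Z_{i0})=u^{-1}+b_1+b_2+O(\xi^3).
$$
Both $q$ and $u^{-1}$ are bounded below, so
$$1/q(x|Z_{i0})=u-u^2(b_1+b_2)+u^3b_1^2+O(\xi^3).$$
Multiplying the two expansions gives (9) with remainder $O(h^2\xi^3)=O(h^2\lambda^{\beta-2})$.

(b) If $\eta\ge\lambda^\beta$, use (a). Otherwise put $g=q-p$, and let $g_s$ be the root mean square of $g$ on the cube of side $s$ containing $(x,z_i)$. Then $\|g_s\|_2=\eta$. The Lipschitz property gives
$$|\mathcal C_\lambda[q]-\mathcal C_\lambda[p]|\lesssim(h/\lambda)^2\sum_tg_{s_t}.$$
The norm of the right side is $O(h^2\eta/\lambda^2)=O(h^2\eta^{1-2/\beta})$.

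Next take a dyadic $s\ge h$ with $s\asymp\max\{h,\eta^{1/\beta}\}$. On the cube of side $s$, a Taylor polynomial of $g$ has root mean square $O(g_s+s^\beta)$. Equivalence of norms on polynomials gives
$$|g|+s^2\|\nabla_z^2g\|\lesssim g_s+s^\beta$$
within distance $3h$ of that cube. Thus
$$
|\mathcal C_0[q]-\mathcal C_0[p]|\lesssim|\Delta_ig|+h^2|g(x|Z_{i0})|\lesssim h^2s^{-2}(g_s+s^\beta).
$$
The last function has norm $O(h^2s^{\beta-2})$, which proves (b). ∎

### C.4 Bounded and independent estimates

**Lemma 4.** *Outside a negligible event, the estimates in (3) can be computed so as to agree with variables that have the following properties.*

(a) $|\widehat{\mathcal C}^{\,k}_{\lambda,i}|\lesssim1/\Lambda$.

(b) *Given all donor responses, they are independent across requests, and the law for request $i$ depends on these responses only through $X_{i0}$.*

(c) *Their conditional means are $\mathcal C_\lambda[p_k](X_{i0})+O(h^\beta)$.*

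*Proof.* Domain $k$ is used at no more than two resolutions $\lambda\ge\lambda_k$, each with three scales. Split the time axis in Lemma 2 into six equal parts, one for each use.

A *read* of a cube of side $s$ returns the marked points in that cube during its next unused time interval of length
$$\tau(s)=\min\{\Lambda s^{-d},\ n_k/\Lambda^6\}.$$
Suppose first that each part has an infinite horizon. Given the donor responses, the schedule of reads below is deterministic. Distinct reads use disjoint regions of space-time and are therefore independent. This gives (b).

*Estimating the factors.* A read of $Q_t$ gives the coefficient estimate
$$\frac1{\tau(s_t)s_t^d}\sum\omega\,\Phi_t(X',Z'),\qquad\text{with mean}\qquad s_t^{-d}\int_{Q_t}\Phi_t\,p_k\,\overline\omega f_k.$$
For fixed $x'$, on each covariate cube of side $h$, the function $\Phi_tp_k$ is within $O(h^\beta)$ of a bounded polynomial of degree at most $2m$. By Lemma 2, the mean is thus within $O(h^\beta)$ of the coefficient vector of the projection of $p_k$.

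The number of points in a read is Poisson with mean $O(\Lambda)$. Set the estimate to zero if this number exceeds $C\Lambda$, which changes its mean negligibly. The estimate is now bounded by $C\Gamma_t$, where
$$\Gamma_t=\max\{1,\ \Lambda^7/(n_ks_t^d)\}.$$
Since $h\ge1/n_k$, (6) gives $\lambda^{d+2}\ge n_k^{-3}$. By (7), $n_k\ell^d\ge n_k^{2/(d+2)}\ge\Lambda^7$. It follows that
$$
\Gamma_0=1,\qquad
\Gamma_1^2=\max\Big\{1,\ \frac{\Lambda^7}{n_k\ell^d}\cdot\frac{\Lambda^7}{n_k\ell^{3d}}\Big\}\le\Gamma_2. \tag{10}
$$
At the coarsest scale, $\tau(s_0)s_0^d=\Lambda$. The estimate of $q_0(x|Z_{i0})$ has mean in $[1/(2L),2L]$ and satisfies the hypothesis of Lemma 1 by Bernstein's inequality. That lemma provides a bounded estimate of the reciprocal of this mean, with negligible bias.

*Assembling (9).* Replace every occurrence of every factor in (9), including repeated factors, by an estimate from separate reads. Expectations then multiply, and the Lipschitz property gives (c).

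The estimates of $a_t$ and $b_t$ are bounded by $C(h/\lambda)^2\Gamma_t$ and $C\Gamma_t$. By (10) and (6), the whole expression is bounded by a constant times
$$(h/\lambda)^2\Gamma_2\le\max\{\Lambda^{-4},\Lambda^{7-2(d+2)}\}\le\Lambda^{-1}.$$
This is (a).

*The data suffice.* The $X_{i0}$ are independent with densities at most $L$. By C.1 and Bernstein's inequality, outside a negligible event each cube of side $s_t$ contains $O(ns_t^d+\Lambda)$ of the points $(X_{i0},z_i)$. Each request makes $O(\Lambda)$ reads. The time used in any cube is therefore at most
$$C\Lambda(ns_t^d+\Lambda)\tau(s_t)\lesssim n\Lambda^2+n_k/\Lambda^4=o(T_k).$$
So the finite horizon is never reached. ∎

### C.5 Proof of the upper bounds

We work with the variables of Lemma 4, at a negligible cost in TV. Then $|\widehat\rho_i|\le\frac12$, and the outputs are independent given the request and donor covariates. Write $p=p_j$ and
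$$
\rho_i(x)=\mathbb E[\widehat\rho_i\mid X_{i0}=x],\qquad
\overline p_i=\sum_\sigma w_{i\sigma}p(\cdot|Z_{i\sigma}),\qquad
e_i=(\rho_i-\mathcal C_0[p])\,p(\cdot|Z_{i0}).
$$
Since $\int\Delta_ip\,dx=0$, output $i$ has density
$$
\Big(\tfrac12+\rho_i\Big)p(\cdot|Z_{i0})+\Big(\tfrac12-\int\rho_i\,p(\cdot|Z_{i0})\Big)\overline p_i
=p(\cdot|z_i)+e_i-\Big(\int e_i\Big)\overline p_i. \tag{11}
$$

For $\beta\le2$, (8) gives $|e_i|\lesssim h^\beta$. For $\beta>2$, Lemma 4(c) and telescoping give
$$\rho_i-\mathcal C_0[p]=\mathrm{Rem}_{\lambda_{k_R}}[p]+\sum_{l=1}^RS_l+O(h^\beta),$$
where
$$
S_l=\big(\mathrm{Rem}_{\lambda_{k_l}}[p_{k_l}]-\mathrm{Rem}_{\lambda_{k_l}}[p]\big)-\big(\mathrm{Rem}_{\lambda_{k_{l-1}}}[p_{k_l}]-\mathrm{Rem}_{\lambda_{k_{l-1}}}[p]\big).
$$
The resolutions decrease along the chain. By Lemma 3(b), $S_l$ has envelope
$$h^\beta+h^2\min\big\{\lambda_{k_{l-1}},\ (\varepsilon_j+\varepsilon_{k_l})^{1/\beta}\big\}^{\beta-2}.$$

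Fix any $l_*\in\{0,\dots,R\}$. Use the second entry of this minimum for $l\le l_*$ and the first for $l>l_*$. Together with Lemma 3(a) and (11), this shows that the output density minus $p_0(\cdot|z_i)$ has envelope
$$
\zeta=\varepsilon_j+h^\beta+\mathbf 1\{\beta>2\}\,h^2\Big(\lambda_{k_{l_*}}+\max_{l\le l_*}\varepsilon_{k_l}^{1/\beta}\Big)^{\beta-2}.
$$
Because $p_0\ge1/L$, the Kullback–Leibler divergence of output $i$ from $p_0(\cdot|z_i)$ is at most $L$ times their squared $L^2$ distance. Add over requests, apply Pinsker's inequality, and average over the covariates using $f_0\le L$. Negligible terms are $O(h^\beta)$, so
$$
\operatorname{Err}\lesssim\sqrt n\,\zeta. \tag{12}
$$

**Theorem 2** is (12) for the chain $0,\dots,K$, minimized over $l_*$.

For the **upper bound of Theorem 1**, take a minimizing pair $(j,k)$. If $n_j<n_0$, replacing $j$ by $0$ does not increase $\delta_{jk}$. If then $n_k<n_j$, replacing $k$ by $j$ costs at most a constant factor, by Young's inequality $h_j^2\varepsilon_j^{1-2/\beta}\le h_j^\beta+\varepsilon_j$ for $\beta>2$. Apply (12) to the chain $j,k$, or to $j$ alone if $k=j$. The same inequality gives $\zeta=\widetilde{\mathcal O}(\delta^*)$.

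For **Theorem 4(i)**, the copies are independent of $(\mathbf X,\mathbf Y)$ given $\mathbf Z$, under both the generator and the oracle. Appending $(\mathbf X,\mathbf Y)$ therefore does not change the TV distance. ∎

### C.6 A least favorable family

We now reset the notation. Given the generated points, we will perturb the target density so that it falls at each of them, while the training likelihood barely falls. No generator can follow such a change. The perturbation has a fine part, seen only by nearly unshifted domains, and a coarse part, seen also by moderately shifted ones.

**Scales.** Let $\kappa>0$ be small. Constants below do not depend on $\kappa$. Put
$$\delta=\tfrac14(\kappa/2)^\beta\delta^*,\qquad s=\delta^{1/\beta},\qquad J_1=\{k:\varepsilon_k<\delta\}.$$
Let $j$ maximize $n_j$ over $J_1$, which contains $0$, and put $h=\kappa h_j$. There are two cases.

*Case I: $s\le h$.* Put $\lambda=s$ and $J_2=J_1$.

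*Case II: $s>h$.* Here $\varepsilon_j+h_j^\beta\le2\kappa^{-\beta}\delta<\delta^*$, so necessarily $\beta>2$. Define $\lambda>s$ by $h^2\lambda^{\beta-2}=\delta$, and put $J_2=\{k:\varepsilon_k<\lambda^\beta\}\supset J_1$. We claim that
$$
n_k\lambda^{d+2}\le\kappa h^2\qquad(k\in J_2). \tag{13}
$$
Otherwise some $k\in J_2$ has $(h_j^2/n_k)^{1/(d+2)}\le\lambda/\kappa$. Then $\delta_{jk}\le(2+2^{\beta-2})\kappa^{-\beta}\delta<\delta^*$, a contradiction.

In both cases, $n\le n_0$ gives
$$
n\lambda^d\le\kappa,\qquad n_kh^{d_z}\le\kappa\quad(k\in J_1). \tag{14}
$$

**The family.** Write $u=(x,z)$ and $g^\circ=g-\int g\,dx$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. For $a\in\{s,\lambda\}$, let $\mathbb G_a$ be the regular grid in $\mathcal X\times\mathcal Z$ with spacing $1/\lceil1/a\rceil$.

For $\theta$ in the cube $\Theta$ of coefficient vectors with entries in $[-1,1]$, define
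$$
F_\theta=c_1\delta\sum_{g\in\mathbb G_s}\theta_g\Big[\chi\Big(\frac{u-g}s\Big)\Big]^\circ,\qquad
G_\theta=c_1\lambda^\beta\sum_{g\in\mathbb G_\lambda}\sum_{|\nu|\le2}\theta_{g,\nu}\Big[\chi\Big(\frac{u-g}{4\lambda}\Big)\Big(\frac{z-g_z}\lambda\Big)^\nu\Big]^\circ .
$$
In Case I, omit $G_\theta$ and its coordinates.

The supports of the bumps have bounded overlap, and centering at most doubles supremum and Hölder norms. For a small constant $c_1$, both functions therefore have Hölder norm at most $\frac12$, with $\|F_\theta\|_\infty\le\delta/4$ and $\|G_\theta\|_\infty\le\lambda^\beta/4$. Take all $f_k=1$ and
$$
p_{k,\theta}=\begin{cases}1+F_\theta+G_\theta,&k\in J_1,\\ 1+G_\theta,&k\in J_2\setminus J_1,\\ 1,&k\notin J_2.\end{cases}
$$
These densities take values in $[\frac12,\frac32]$. They belong to $\mathcal P(\varepsilon)$, with the shifts bounded in supremum norm.

**Directions.** Given $u=(x,z)$, let $\chi_u^{\rm f}$ and $\chi_u^{\rm c}$ be the fine and coarse bumps at the grid points nearest to $u$. Distances are in supremum norm unless marked otherwise.

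- The fine bump equals $1$ at $u$ and vanishes beyond distance $3s$.
- The coarse bump equals $1$ within distance $3\lambda$ of $u$ and vanishes beyond $9\lambda$.

Expand $|z'-z|_2^2/\lambda^2$ in the monomials of $G_\theta$ and use $\lambda^{\beta-2}=\delta/h^2$. This gives a coefficient vector $v(u)$ with $\|v(u)\|_2\le C$ such that, at $u'=(x',z')$,
$$
H_u:=F_{v(u)}+G_{v(u)}=c_1\delta\Big[-\chi_u^{\rm f}+\frac{|z'-z|_2^2}{h^2}\chi_u^{\rm c}\Big]^\circ .
$$
The coarse term is absent in Case I. Since $\int\chi_u^{\rm f}dx'\le(4s)^{d_x}\le\frac12$, we have
$$
H_u(u)\le-\frac{c_1\delta}2,\qquad
H_u(u')\le c_1\delta(4s)^{d_x}\mathbf 1\{|z'-z|\le3s\}\quad\text{if }|u'-u|>9\lambda. \tag{15}
$$
Before centering, the bracket in $H_u$ is at least $-1$, and it is nonnegative when $|z'-z|>3h$. Centering the fine term only increases it. Hence
$$
H_u(u')\ge-c_1\delta\,\mathbf 1\{|z'-z|\le3h\}-\psi(z'-z),\qquad G_{v(u)}(u')\ge-\psi(z'-z), \tag{16}
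$$
where $\psi(w)=C\delta\lambda^{d_x+2}h^{-2}\mathbf 1\{|w|\le9\lambda\}$ in Case II and $\psi=0$ in Case I.

### C.7 Translating the prior

Give $\theta$ the density $\mu(\theta)=\prod_l\cos^2(\pi\theta_l/2)$ on $\Theta$, extended by zero. Consider one copy, and let $\mathbf u=(u_1,\dots,u_n)$ be its entries paired with the test covariates. Write $\mathsf P$ for the joint law under the oracle and $\mathsf Q$ for the joint law under an arbitrary generator.

Call $i$ *active* if no other $u_{i'}$ is within $9\lambda$ of $u_i$ and
$$(4s)^{d_x}\,\#\{i'\ne i:|z_{i'}-z_i|\le3s\}\le\tfrac1{12}.$$
By Markov's inequality and (14), each index is inactive with $\mathsf P$-probability $O(\kappa)$. The event $E$ that at least $n/2$ indices are active therefore has $\mathsf P(E^c)\le C\kappa$.

Put $V=V(\mathbf u)=\sum_{i\text{ active}}v(u_i)$. The summands have disjoint supports. For $t>0$, put $y=c_1tn\delta/12$. Let $\mathcal L_\theta$ be the likelihood of all training data.

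**Lemma 5 (Likelihood ratios).** *There is a random variable $W\ge0$ with $\mathbb E_{\mathsf Q}W\le C\kappa y$ such that, whenever $\theta$ and $\theta+tV$ lie in $\Theta$,*
$$
\prod_{i=1}^n\frac{p_{0,\theta+tV}(u_i)}{p_{0,\theta}(u_i)}\le e^{-y}\ \text{ on }E,
\qquad
\frac{\mathcal L_{\theta+tV}}{\mathcal L_\theta}\ge1-W. \tag{17}
$$

*Proof.* For active $i$, (15) gives
$$\sum_{i'}\frac{H_{u_i}(u_{i'})}{p_{0,\theta}(u_{i'})}\le-\frac{c_1\delta}3+\frac{c_1\delta}6=-\frac{c_1\delta}{6}.$$
Sum over active $i$ and use $1+a\le e^a$ to obtain the first bound.

For the second, use $\prod(1+a_l)\ge1-\sum(a_l)_-$, which is valid when all $a_l>-1$. Let $W$ be $2t$ times the sum of the magnitudes of the lower bounds in (16), over all $i$ and all training points. Use the first bound for domains in $J_1$ and the second for those in $J_2\setminus J_1$. This variable depends only on covariates, which are uniform. By (13) and (14),
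$$
\mathbb E_{\mathsf Q}W\lesssim tn\Big(\delta\sum_{k\in J_1}n_kh^{d_z}+\sum_{k\in J_2}n_k\int\psi\Big)\lesssim\kappa\,tn\delta.\qquad∎
$$

Define $R_\pm=\mu(\theta\pm tV)/\mu(\theta)$. Both are functions of $(\theta,\mathbf u)$.

**Lemma 6 (Prior ratios).** *For every $A\ge1$,*
$$
\mathsf P\Big(E,\ R_+\ge\frac{e^y}{2A}\Big)\ge1-C\kappa-Cnt^2-\frac1A,
\qquad
\mathbb E_{\mathsf Q}\big[R_+(1-W)_+\big]\le1 .
$$

*Proof.* Apply the first bound in (17) at $\theta-tV$. Since $V$ does not depend on $\theta$, we may translate $\theta$ with $\mathbf u$ fixed:
$$
\mathbb E_{\mathsf P}[R_-\mathbf 1_E]\le e^{-y}\iint\mu(\theta-tV)\prod_ip_{0,\theta-tV}(u_i)\,d\theta\,d\mathbf u=e^{-y}.
$$
Thus $\mathsf P(E,\ R_->Ae^{-y})\le1/A$.

Next put $\Sigma=\sum_l(\pi tV_l/2)^2\sec^2(\pi\theta_l/2)$. If $\Sigma\le\frac14$, both $\theta\pm tV$ lie in $\Theta$. The identity $\cos(a+b)\cos(a-b)=\cos^2a-\sin^2b$ then gives
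$$R_+R_-\ge(1-\Sigma)^2\ge\tfrac12.$$
We have $V_l^2\le\sum_iv_l(u_i)^2$. Under $\mathsf P$, each $u_i$ has density at most $\frac32$ given $\theta$, and $\mathbb E\sec^2(\pi\theta_l/2)=2$. So $\mathbb E_{\mathsf P}\Sigma\le Cnt^2$, and Markov's inequality proves the first claim.

For the second claim, (17) gives
$$\mathbb E_{\mathsf Q}[R_+(1-W)_+]\le\mathbb E_{\mathsf Q}[R_+\mathcal L_{\theta+tV}/\mathcal L_\theta].$$
The generator's kernel does not depend on $\theta$. Translating $\theta$ with the training data and $\mathbf u$ fixed shows that the right side is at most $1$. ∎

### C.8 Proof of the lower bounds

**Lower bound of Theorem 1.** Put $\varphi_\pm=\mathbf 1_E\min\{1,R_\pm\}\in[0,1]$. The translation $\theta\mapsto\theta+tV$ turns $\min\{\mu(\theta),\mu(\theta-tV)\}$ into $\min\{\mu(\theta+tV),\mu(\theta)\}$. By (17),
$$
\mathbb E_{\mathsf P}\varphi_-\le e^{-y}\,\mathbb E_{\mathsf P}\varphi_+,\qquad
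\mathbb E_{\mathsf Q}\varphi_-=\mathbb E_{\mathsf Q}\Big[\varphi_+\frac{\mathcal L_{\theta+tV}}{\mathcal L_\theta}\Big]\ge\mathbb E_{\mathsf Q}\varphi_+-C\kappa y .
$$
Each of $\varphi_\pm$ has expectations under $\mathsf P$ and $\mathsf Q$ that differ by at most $\sup_\theta\operatorname{Err}$. Therefore
$$2\sup_\theta\operatorname{Err}\ge(1-e^{-y})\,\mathbb E_{\mathsf P}\varphi_+-C\kappa y.$$

Choose $t$ so that $y=\min\{1,c_2\sqrt n\,\delta\}$. Then $nt^2\le(12c_2/c_1)^2$. For small $c_2$ and $\kappa$, Lemma 6 with $A=4$ gives $\mathbb E_{\mathsf P}\varphi_+\ge\frac1{16}$. Since $1-e^{-y}\ge y/2$,
$$2\sup_\theta\operatorname{Err}\ge y/32-C\kappa y\ge y/64$$
for a sufficiently small fixed $\kappa$. As $\delta\asymp\delta^*$, the bound follows. ∎

**Theorem 3.** Put
$$\delta=\tfrac14\kappa^\beta\min_k\big[\varepsilon_k+(Mn_k)^{-\beta/d}\big].$$
Use only fine bumps, with $\lambda=s=\delta^{1/\beta}$ and $J_2=J_1=\{k:\varepsilon_k<\delta\}$. For $k\in J_1$ we have $(Mn_k)^{-\beta/d}\ge(s/\kappa)^\beta$, so $Mn_ks^d\le\kappa$. Since $M\ge1$, also $n\lambda^d\le\kappa$.

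Replace (16) by $H_u(u')\ge-c_1\delta\,\mathbf 1\{|u'-u|\le3s\}$, and define $W$ accordingly. By the density bound, a given generated point is within $3s$ of a given training point with $\mathsf Q$-probability at most $M(6s)^d$. Hence again $\mathbb E_{\mathsf Q}W\le C\kappa y$. The rest of the proof is unchanged. ∎

**Theorem 4(ii).** Fix $\kappa$ and choose $t$ so that $e^{-y/2}=\kappa$. Then $nt^2\to0$, because $\sqrt n\,\delta\to\infty$. Take $Y$ independent of $(X,Z)$, and for each $\theta$ use the statistic
$$\mathbb T_\theta(\mathbf u)=\mathbf 1\{R_+(\theta,\mathbf u)\ge1/(2\kappa)\}.$$
The observed test sample has law $\mathsf P$. Lemma 6 with $A=1/\kappa$ gives $\mathsf P(\mathbb T_\theta=0)\le C\kappa+o(1)$. For each generated copy, Lemmas 5 and 6 give
$$
\mathsf Q(\mathbb T_\theta=1)\le\mathsf Q\big(W>\tfrac12\big)+\mathsf Q\Big(R_+(1-W)_+\ge\frac1{4\kappa}\Big)\le C\kappa\log\frac1\kappa .
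$$
Take a union bound over the $B$ copies. The resulting bound holds on average over $\theta$, so it holds for some fixed $\theta$. For that $\theta$, we have $\widehat p=1/(B+1)$ with probability at least $1-C\kappa\log(1/\kappa)-o(1)$. Letting $\kappa\to0$ slowly completes the proof. ∎

**Corollary 1.** By (1) and (5), the exponents of $\delta_{00}$, $\delta_{11}$ and $\delta_{01}$ are $r$, $\min(\gamma,ar)$ and $e_{01}$. Also $\delta_{10}\gtrsim\delta_{11}$, as shown in C.5. Thus $\delta^*=n^{-e^*+o(1)}$, and Theorem 4 applies. The table follows because $r=1/2$ exactly at $\beta=\beta^*$, and the middle term of $e_{01}$ equals $1/2$ exactly at the displayed value of $\gamma$. ∎
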